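# Pearl's Calculus When Only Some Variables Can Be Manipulated

Claude

*Autonomous unpublished manuscript*

## Abstract

The proof that the do-calculus is complete intervenes on variables that the query never mentions, including variables that nobody can manipulate. We determine what the calculus can derive when every term of a derivation must intervene inside a given set $M$. Add an edge $X\to Y$ to the causal graph whenever a directed path leads from $X$ to $Y$ with all its interior nodes outside $M$. We prove that a causal effect has such a derivation if and only if it is identifiable in the enlarged graph. We also solve the problem for the stronger calculus of single-world intervention graphs, where only the new edges that start outside $M$ are added. Both results extend to polynomial-time criteria for conditional effects and surrogate experiments. When a criterion fails, we construct two causal models that satisfy every permitted instance of the rules, agree on the data, and disagree on the effect.

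## 1 Introduction

The do-calculus [Pearl, 1995] turns expressions about interventions into expressions about observations. Building on [Tian and Pearl, 2002], it was proved complete for causal effects in [Huang and Valtorta, 2006a] and [Shpitser and Pearl, 2006a]. Identification theory was extended to conditional effects [Tian, 2004, Shpitser and Pearl, 2006b] and to collections of experiments [Lee et al., 2019, Kivva et al., 2022, Kivva et al., 2023]. Completeness fails when the data are arbitrary marginal distributions [Kivva et al., 2026]. These results restrict the data in various ways, but they all let a derivation intervene on any variable.

Huang and Valtorta use this freedom fully. Their proof works with the quantities $Q[C]$, in which every observed variable outside $C$ is intervened on. Their Lemma 4 eliminates Rule 1 by intervening on the variable whose observation is to be deleted. Yet interventions on attributes such as age or obesity are often regarded as ill defined [Holland, 1986]. Pearl [2019] defends them, in part, as auxiliary devices for reasoning about real interventions. This raises a mathematical question: *which effects can be derived without them?*

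The question also arises for single-world intervention graphs [Richardson and Robins, 2013, Malinsky et al., 2019] and for the closely related decision-theoretic framework [Dawid, 2021, Richardson and Robins, 2023]. These allow one to declare that only some variables are manipulable. It has been observed that the front-door formula can be justified without intervening on the mediator [Didelez, 2018]. We know of no general criterion, either for these systems or for Pearl's rules.

We give a complete criterion for Pearl's rules and another for the single-world rules. In each case, forbidding interventions has exactly the effect of adding certain directed edges to the graph. When every variable is manipulable no edge is added, and we recover the theorem of Huang and Valtorta. As in their proof, our derivations mention only observed variables. This matters, because someone who assumes the full hidden-variable factorization can verify an identification formula by algebra alone.

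Section two fixes notation, and section three states the two restricted calculi. Section four gives the algorithm. Section five proves that it decides derivability. Section six studies which variables have to be manipulable, and shows that Rule 1 is no longer redundant. Section seven concludes.

## 2 Definitions and Notations

A *causal graph* $G$ is an acyclic directed mixed graph on a set $N$ of observed variables. Each bidirected edge stands for a hidden root with two children. A DAG with arbitrary hidden nodes is represented by its latent projection [Verma, 1993], which leaves all the separation statements below unchanged. A *network on $G$* is a causal Bayesian network with this graph. All domains are finite. Capital letters denote variables or sets, and lower-case letters denote their values.

We write $G[A]$ for an induced subgraph and $G-H$ for $G[N\setminus H]$. The set $An(A)$ consists of $A$ and its ancestors, and $A$ is *ancestral* if $An(A)=A$. A *c-component* is a connected component under bidirected edges.

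Let $A$ be ancestral in some mixed graph. A *block* of $A$ is a c-component of the subgraph induced on $A$, together with its parents. The block of a node is the one obtained from its c-component. A node with no child in $A$ lies in no block but its own. Let $\mathcal U(A)$ be the undirected graph on $A$ that joins two nodes when they share a block. We use two standard facts.

**(F1)** [Richardson, 2003] Let $Y,Z,W\subseteq A$ be disjoint. If $W$ separates $Y$ from $Z$ in $\mathcal U(A)$, then the d-separation $Y\perp Z\mid W$ holds. The converse is true when $A=An(Y\cup Z\cup W)$.

**(F2)** [Tian and Pearl, 2002] In a network, the distribution of $A$ is a product with one factor for each block, depending only on the variables of that block.

For $H\subseteq N$, the *split graph* $G(H)$ has a new root $\hat X$ for each $X\in H$. The directed edges that left $X$ now leave $\hat X$ [Richardson and Robins, 2013]. In a network, $P_h$ denotes the distribution of $N$ when these roots are held at $h$. A variable of $H$ keeps its own mechanism and takes its *natural value*, which no child reads. The margin of $P_h$ on $N\setminus H$ is the usual distribution under $do(h)$. With $h$ held fixed, (F2) applies to both $G(H)$ and $G-H$.

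Throughout, $M\subseteq N$ is the set of *manipulable* variables. The *query* is $P_T(S\mid O)$, where $T,S,O$ are disjoint and $T\subseteq M$. The *data* are the distributions of $N\setminus H$ under $do(h)$, for all $h$ and all $H$ in a list $\mathcal A$ of subsets of $M$. The classical problem has $O=\emptyset$ and $\mathcal A=\{\emptyset\}$.

## 3 Inference Rules on Manipulable Variables

*Pearl's calculus on $M$* consists of the following rules. The sets $H,Y,Z,W$ are disjoint and $H\subseteq M$. In Rules 2 and 3 we also require $Z\subseteq M$.

**Rule 1.** $P_h(y\mid z,w)=P_h(y\mid w)$ if $Y\perp Z\mid W$ in $G-H$.

**Rule 2.** $P_{h,z}(y\mid w)=P_h(y\mid z,w)$ if $Y\perp Z\mid W$ in $(G-H)_{\underline Z}$.

**Rule 3.** $P_{h,z}(y\mid w)=P_h(y\mid w)$ if $Y\perp Z\mid W$ in $(G-H)_{\overline{Z(W)}}$.

An underline deletes outgoing edges, and an overline deletes incoming edges, including bidirected ones. The set $Z(W)$ is $Z\setminus An(W)$, with ancestors taken in $G-H$.

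The *split calculus on $M$* adds the Markov and consistency properties of single-world intervention graphs [Malinsky et al., 2019, Richardson and Robins, 2023]. Its terms may mention natural values, so $Y,Z,W$ may now meet $H$.

**Rule 4.** Let $J\subseteq H\subseteq M$, and let $h,h'$ agree outside $J$. Then $P_h(y\mid z,w)=P_{h'}(y\mid w)$ if $Y\perp Z\cup\hat J\mid W\cup(\hat H\setminus\hat J)$ in $G(H)$.

**Rule 5.** Let $H\subseteq M$ and $X\in (Y\cap M)\setminus H$. Then $P_{h,x}(y)=P_h(y)$ if $y$ gives $X$ the value $x$.

All five rules hold in every network on $G$ with positive distributions.

A *family* assigns a positive distribution $P_h$ to every value $h$ of every $H\subseteq M$. For Pearl's calculus, only the margins on $N\setminus H$ matter.

**Definition 1** Fix one of the two calculi. The query is *derivable* if the rules, together with marginalization, conditioning, the chain rule and arithmetic, transform it into a formula in the data. It is *determined* if any two families on the same domains that satisfy all instances of the rules and agree on the data also agree on the query.

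A derived formula may contain values that the query does not mention. The equality then holds for every choice of them. A derivable query is determined, and this stays true if any other valid probabilistic reasoning is admitted.

We record one consequence of the premises of Rules 2 and 3.

**Lemma 1** *Consider an instance of Rule 2 or Rule 3 with right-hand side $P_h(y\mid k)$, so that $K=Z\cup W$ or $K=W$. Let $A=An(Y\cup K)$ in $G-H$. If $X\in Z\cap A$, then every path in $\mathcal U(A)$ from $Y$ to the block of $X$ meets $K$. In particular, $Y$ is disjoint from that block.*

*Proof:* Give $X$ a new parent $F$. The premise of either rule implies $F\perp Y\mid K$ in the enlarged graph $G-H$ [Pearl, 1995, appendix, proof of Theorem 3]. The node $F$ is adjacent in $\mathcal U(A\cup\{F\})$ to the whole block of $X$. Apply the converse in (F1). □

## 4 An Identification Algorithm on the Shortcut Graph

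**Definition 2** A *shortcut* is an edge $X\to Y$ for which $G$ has a directed path from $X$ to $Y$ with no interior node in $M$. The graph $G^M$ is $G$ with all shortcuts added. The graph $G^M_0$ is $G$ with the shortcuts that start outside $M$ added.

Shortcuts resemble the directed edges of a latent projection, an operation applied to non-manipulable variables in [Lee and Bareinboim, 2019]. Here, however, no node is removed and no bidirected edge is created.

We treat the two calculi together by writing

$$G^*=\begin{cases}G^M&\text{for Pearl's calculus on }M,\\ G^M_0&\text{for the split calculus on }M.\end{cases}$$

This graph is acyclic.

Let $D=An(S\cup O)$ in $G-T$. Form $\mathcal U(D)$ in $G-T$, and let $S^+$ consist of $S$ and all nodes joined to $S$ by a path in $\mathcal U(D)$ that avoids $O$. A c-component of $G[D]$ is *relevant* if its block meets $S^+$.

The first algorithm is Tian and Pearl's Identify, run on $G^*$.

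**Algorithm Reduce**$(B,H)$

INPUT: a c-component $B$ of $G[D]$, and $H\subseteq M$ disjoint from $B$

OUTPUT: a set containing $B$

1. Set $C=N\setminus H$.
2. If some node of $C\setminus B$ has no child in $G^*[C]$, delete it and repeat this step.
3. If $G[C]$ has several c-components, replace $C$ by the one containing $B$ and return to step 2.
4. Output $C$.

**Algorithm Test**

INPUT: $G$, $M$, $\mathcal A$ and the query

OUTPUT: SUCCESS if, for every relevant $B$, some $H\in\mathcal A$ is disjoint from $B$ and has Reduce$(B,H)=B$; otherwise FAIL

Both algorithms take polynomial time.

Let $\mathcal F_B$ be the collection of sets $C\supseteq B$ such that $G[C]$ has one c-component and every node of $C\setminus B$ has a child in $G^*[C]$. It contains $B$ and is closed under unions.

**Lemma 2** *Reduce$(B,H)$ is the largest member of $\mathcal F_B$ disjoint from $H$. Every member of $\mathcal F_B$ other than $B$ meets $T$.*

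*Proof:* The output belongs to $\mathcal F_B$. A member of $\mathcal F_B$ contained in the current set loses no node in step 2 or step 3. This proves the first claim.

Suppose $C\in\mathcal F_B$ misses $T$. Every node of $C$ has a directed path to $B$ in $G^*[C]$. Expanding its shortcuts gives a path in $G-T$, because $T\subseteq M$. Hence $C\subseteq D$. Since $C$ is bidirected-connected and contains the c-component $B$ of $G[D]$, we have $C=B$. □

## 5 Completeness of the Restricted Inference Rules

### 5.1 Success gives a derivation

The quantity $Q[C]$ is generally not a permitted term, so we need a substitute. A *frame* for $C$ is a pair $(H,A)$ such that $H\subseteq M$, the set $A$ is ancestral in $G-H$, and $C$ is a union of c-components of $G[A]$. Given a topological order of $G[A]$, put

$$Q(H,A,C)=\prod_{X\in C}P_h\big(x\mid a^{<X}\big),\tag{1}$$

where $A^{<X}$ is the set of predecessors of $X$. All values, including $h$, are read from one assignment to $N$. We write $\equiv$ between formulas that can be transformed into each other.

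**Lemma 3** *For fixed $C$, all frames and orders in (1) give formulas that can be transformed into each other by Pearl's calculus on $M$.*

*Proof:* First fix the frame. Any two topological orders are linked by exchanges of consecutive nodes $X,X'$ with no directed edge between them. Let $I$ be the set of nodes preceding both. If both nodes lie in $C$, the chain rule shows that (1) is unchanged. If neither does, no factor changes. Otherwise $X$ and $X'$ are childless and lie in different c-components of the ancestral set $I\cup\{X,X'\}$. They share no block, so $X\perp X'\mid I$ by (F1), and Rule 1 performs the exchange.

Next let $Z$ be a node of $M\setminus(H\cup C)$. Then $(H\cup\{Z\},A\setminus\{Z\})$ is a frame for $C$. We pass to it one factor at a time. Fix $X\in C$.

- Suppose $Z\in A^{<X}$. Delete the edges leaving $Z$. In the ancestral set $A^{\le X}$, the only block containing $X$ consists of nodes of $C$ and their parents, so it excludes $Z$. By (F1), Rule 2 turns the observation of $Z$ into an intervention.
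- Suppose $Z\notin A^{<X}$. Then $Z$ is not an ancestor of $A^{\le X}$ in $G-H$. Once its incoming edges are deleted, it is isolated in the ancestral set $A^{\le X}\cup\{Z\}$. Rule 3 inserts the intervention.

Repeating this, we reach $H=M\setminus C$. Finally, choose an order that begins with $An(C)$, computed in $G-H$. The product is then that of the *canonical frame* $(M\setminus C,An(C))$, which depends only on $C$. □

When $C$ has a frame, we write $\tilde Q[C]$ for any of these products. The next two lemmas take the place of Lemmas 5 and 6 of [Huang and Valtorta, 2006a].

**Lemma 4** *Suppose $C$ has a frame, and let $C'$ be a c-component of $G[C]$. Then $C'$ has a frame and, in a topological order of $G$,*

$$\tilde Q[C']\equiv\prod_{X\in C'}\frac{\sum_{C^{>X}}\tilde Q[C]}{\sum_{C^{\ge X}}\tilde Q[C]}.\tag{2}$$

*Proof:* A frame for $C$ is also a frame for $C'$. Summing (1) in reverse order shows that the ratio indexed by $X$ equals $P_h(x\mid a^{<X})$. □

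**Lemma 5** *Suppose $C$ has a frame, and let $X\in C$ have no child in $G^*[C]$. Then $C\setminus\{X\}$ has a frame and, in the calculus corresponding to $G^*$,*

$$\tilde Q[C\setminus\{X\}]\equiv\sum_x\tilde Q[C].\tag{3}$$

*Proof:* Take the canonical frame $(H,A)$. No node of $A\setminus C$ is manipulable.

If $X$ has no child in $A$, order it last. Summing out its factor leaves $Q(H,A\setminus\{X\},C\setminus\{X\})$, which proves the claim.

Otherwise, follow a directed path in $A$ from a child of $X$ until it first reaches $C$. This gives an edge of $G^M[C]$ leaving $X$. The hypothesis therefore forces $G^*=G^M_0$ and $X\in M$, so we are in the split calculus. Put $H'=H\cup\{X\}$. For any value $\hat x$ of $X$, consider

$$L(\hat x)=\prod_{V\in C}P_{h,\hat x}\big(v\mid a^{<V}\big),$$

in which $X$ also appears with its natural value $x$.

For each initial segment $I$ of $A$, we have $P_h(i)\equiv P_{h,x}(i)$. This is Rule 5 if $X\in I$, and Rule 3 otherwise. Taking ratios gives $\tilde Q[C]\equiv L(x)$.

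Since $X$ has no child in $C$, the root $\hat X$ is not a parent of $C$ in $G(H')$. For $V\in C$, it therefore shares no block with $V$ in the ancestral set $A^{\le V}\cup\hat H'$. By (F1) and Rule 4, we may change the intervention value in each factor. Thus $L(x)\equiv L(\hat x)$, where $\hat x$ is held fixed as $x$ varies.

In $G(H')$ the node $X$ has no children. Move it to the end of the order by the exchanges in the proof of Lemma 3, using Rule 4 with $J=\emptyset$ in place of Rule 1. Its natural value now occurs only in its own factor. Summing over $x$ leaves $Q(H',A\setminus\{X\},C\setminus\{X\})$, and $(H',A\setminus\{X\})$ is a frame for $C\setminus\{X\}$. □

**Lemma 6** *If Test succeeds, the query is derivable.*

*Proof:* For $H\in\mathcal A$, the pair $(H,N\setminus H)$ is a frame for $N\setminus H$, and its product is one of the data distributions. Lemmas 4 and 5 follow the steps of Reduce. Hence $\tilde Q[B]$ can be transformed into a formula in the data for every relevant $B$.

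Put $E=D\setminus(S^+\cup O)$. By (F1), Rule 1 and the chain rule,

$$P_t(s^+\mid o)\equiv P_t(s^+\mid o,e)\equiv\frac{\prod_BQ(T,D,B)}{\sum_{S^+}\prod_BQ(T,D,B)},$$

where $B$ ranges over all c-components of $G[D]$.

Let $B$ be irrelevant and $X\in B$. The node $X$ and its neighbors in $\mathcal U(D^{\le X})$ lie in the block of $B$, which misses $S^+$. Rule 1 therefore deletes every variable of $S^+$ from the factor of $X$. These factors then cancel, and we obtain

$$P_t(s\mid o)\equiv\frac{\sum_{S^+\setminus S}\prod_{B\text{ relevant}}\tilde Q[B]}{\sum_{S^+}\prod_{B\text{ relevant}}\tilde Q[B]}.\tag{4}$$

Substituting the formulas for the $\tilde Q[B]$ completes the derivation. □

### 5.2 Failure gives two models

Suppose Test fails at the relevant component $B$, and write $\mathcal F=\mathcal F_B$. With brackets denoting indicators, define

$$\theta(H)=[H\cap B=\emptyset]\prod_{C\in\mathcal F\setminus\{B\}}\big(1-[H\cap C=\emptyset]\big).$$

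By Lemma 2, $\theta(T)=1$ and $\theta(H)=0$ for every $H\in\mathcal A$. Since $\mathcal F$ is closed under unions, expanding the product gives integers $\lambda_C$, not all zero, with

$$\theta(H)=\sum_{C\in\mathcal F}\lambda_C\,[H\cap C=\emptyset].\tag{5}$$

Our models adapt the parity construction of [Shpitser and Pearl, 2006a]. They use edges that $G$ does not have, and the main task is to show that no permitted rule detects those edges.

Choose $V\in S^+$ in the block of $B$. Let $V'=V$ if $V\in B$, and otherwise let $V'$ be a child of $V$ in $B$. Each variable $X$ will have three coordinates $X_1,X_2,X_3$. The first two are bits, and sums of bits are taken modulo 2.

**The base network $P^0$.** The first coordinates are independent fair bits.

For the second coordinates, every node of $D\setminus(S\cup O)$ selects one child in $G[D]$. The coordinate $X_2$ is the sum of:

- the second coordinates of the nodes that selected $X$;
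- the bit $X_1$, if $X\in B$;
- an independent noise bit that equals 1 with probability $1/4$.

The third coordinates form an independent positive network on $G$. We choose it, and a function $g$ with $|g|\le1$, so that

$$\gamma(s_3,o_3)=\mathbb E_t[g(V_3)\mid s_3,o_3]\quad\text{depends on }s_3.\tag{6}$$

If $V\in S$, independent fair bits and a nonconstant $g$ suffice. Otherwise (F1) shows that $V$ is d-connected to $S$ given $O$ in $G-T$. Some positive discrete network on $G-T$ then makes them conditionally dependent [Meek, 1995]. We take $g$ to be a suitable indicator, and add the variables of $T$ as independent bits that their children ignore.

**The networks $P^{C,\eta}$.** For $C\in\mathcal F$ and $|\eta|\le1/2$, we change only the first coordinates of the nodes of $C$. Place independent hidden fair bits on the edges of a bidirected spanning tree of $C$. Every node of $C\setminus B$ picks one child in $G^*[C]$. For $X\in C$, let $X_1$ be the sum of the incident tree bits and the first coordinates of the nodes that picked $X$. At $V'$, add a further bit $\xi$, drawn so that $(-1)^\xi$ has mean $\eta g(V_3)$.

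This is a network on $G^*$. When $C=B$, it is a network on $G$.

For an intervention on $H\subseteq M$, write $\hat x$ for the value to which $X\in H$ is set. Put

$$f=g(v_3)\prod_{X\in B}(-1)^{x_1},\qquad \Delta_C=\prod_{X\in(C\setminus B)\cap H}(-1)^{x_1+\hat x_1}.$$

Here $v_3$ is the value read by $V'$, so it is the intervention value when $V\in H\setminus B$.

**Lemma 7** *Let $H\subseteq M$ and $A\subseteq N$, with $A\cup\hat H$ ancestral in $G(H)$. Then*

$$P^{C,\eta}_h(a)=\begin{cases}P^0_h(a)\,(1+\eta f\Delta_C)&\text{if }C\subseteq A,\\ P^0_h(a)&\text{otherwise.}\end{cases}\tag{7}$$

*Proof:* Condition on the third coordinates. The vector of sums of incident tree bits is uniform on the even-weight vectors in $\{0,1\}^C$. After $\xi$ is added, a vector $r$ has probability $2^{-|C|}(1+\eta g(v_3)(-1)^{|r|})$.

By acyclicity, these vectors correspond bijectively to the values of the first coordinates on $C$. The parity of $r$ is the sum of those coordinates plus the values passed on by the nodes of $C\setminus B$. The two contributions of such a node cancel unless it lies in $H$. This proves (7) for $A=N$.

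If $C\subseteq A$, then $f\Delta_C$ depends only on $a$ and $h$, and marginalization gives the first case.

Now suppose $C\not\subseteq A$. Among the nodes of $C\setminus A$, take one, $X$, that is last in a topological order of $G$. We claim that $X\in B\cup H$. If not, the child that $X$ picked lies in $A$. The picked edge expands to a path of $G$ on which no node before the last is in $H$. That path survives in $G(H)$, so $X\in A$, a contradiction.

Thus $f\Delta_C$ contains the factor $(-1)^{x_1}$ exactly once. Sum out the second coordinates outside $A$ in reverse topological order. After this, $x_1$ occurs only in that factor, so summing over $x_1$ removes the perturbation. □

Let $\Lambda=\sum_C|\lambda_C|$ and $\varepsilon=1/(2\Lambda)$. Define $P^*$ by drawing $C$ with probability $|\lambda_C|/\Lambda$ and running $P^{C,\eta}$ with $\eta=\operatorname{sign}(\lambda_C)/2$. This mixture is itself a causal model with positive distributions. Its graph is $G^*$ with one additional hidden common cause. For $A$ as in Lemma 7,

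$$P^*_h(a)=P^0_h(a)\Big(1+\varepsilon\sum_{C\in\mathcal F,\ C\subseteq A}\lambda_C\,f\Delta_C\Big).\tag{8}$$

Taking $A=N\setminus H$ and using (5), we get

$$P^*_h=P^0_h\,\big(1+\varepsilon\,\theta(H)f\big)\quad\text{on }N\setminus H.\tag{9}$$

**Lemma 8** *The family $P^*$ satisfies every instance of Rules 1–3 on $M$.*

*Proof:* Write $P^1=P^{B,\varepsilon}$. Both $P^0$ and $P^1$ are networks on $G$, so they satisfy the rules. By (7) and (9), $P^*_h$ coincides with $P^{\theta(H)}_h$ on $N\setminus H$. This settles Rule 1. It also settles every instance of Rule 2 or 3 with $\theta(H)=\theta(H\cup Z)$.

Suppose $\theta(H)\ne\theta(H\cup Z)$. By (5), some $C\in\mathcal F$ misses $H$ and contains a node $X\in Z$. Let $P_h(y\mid k)$ and $A$ be as in Lemma 1. It suffices to prove

$$P^0_h(y\mid k)=P^1_h(y\mid k),\tag{10}$$

because the two sides of the rule then have one common value in $P^0$ and $P^1$.

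If $B\not\subseteq A$, then (10) follows from Lemma 7.

Suppose $B\subseteq A$. Every node of $C$ is an ancestor of $B$ in $G-H$, since $C$ and the interiors of all shortcuts miss $H$. Hence $C\subseteq A$, and $B$ lies in the c-component of $X$ in $G[A]$. The distributions $P^0_h(a)$ and $P^1_h(a)$ differ by the factor $1+\varepsilon f$. For fixed $h$, this is a function on the block of $X$. By (F2) and Lemma 1, the factor cancels from the conditional distribution of $Y$ given $K$. This proves (10). □

**Lemma 9** *If $G^*=G^M_0$, then $P^*$ also satisfies Rules 4 and 5.*

*Proof:* Rule 5 holds in every network, whatever its graph, and is preserved by mixtures.

For Rule 4, let $A\cup\hat H=An(Y\cup Z\cup W\cup\hat H)$ in $G(H)$. By (F2), $P^0_h(a)$ factorizes over the blocks of this set. We show that the extra factor in (8) is a function on a single block. If $B\not\subseteq A$, that factor is 1, so assume $B\subseteq A$.

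Every $C$ in the sum lies in the c-component of $G[A]$ containing $B$. The function $f$ depends only on $B$ and its parents. Finally, let $X\in(C\setminus B)\cap H$. Since $X\in M$, no shortcut leaving $X$ was added to $G^M_0$. The edge picked by $X$ is therefore an edge of $G$, and $\hat X$ is a parent of $C$ in $G(H)$. So each $\Delta_C$ is a function on the block containing $B$.

Thus $P^*_h(a)$ factorizes over the blocks. The premise of Rule 4 and the converse in (F1) now give

$$P^*_h(y,z,w)=\phi(y,w,h_{H\setminus J})\,\phi'(z,w,h)$$

for some positive functions $\phi,\phi'$. The conclusion of the rule follows. □

**Lemma 10** *The families $P^0$ and $P^*$ agree on the data and disagree on the query.*

*Proof:* They agree on the data by (9), since $\theta$ vanishes on $\mathcal A$.

Under $P^0_t$, let $\psi$ be the conditional mean of $\prod_{X\in B}(-1)^{X_1}$ given the first two coordinates of $S\cup O$. The third coordinates are independent of the others, and $\theta(T)=1$. Hence

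$$P^*_t(s,o)/P^0_t(s,o)=1+\varepsilon\,\gamma(s_3,o_3)\,\psi.\tag{11}$$

Add the equations defining the second coordinates over $D$. The result says that $\sum_{X\in S\cup O}X_2+\sum_{X\in B}X_1$ is the sum of the $|D|$ noise bits. The corresponding sign has mean $2^{-|D|}$, so $\psi$ is not identically zero.

By (6), the ratio (11) therefore depends on $s$. It would not do so if $P^*_t(s\mid o)$ and $P^0_t(s\mid o)$ were equal. □

Lemma 6 and Lemmas 8–10 give the main result.

**Theorem 1** *For Pearl's calculus on $M$, and likewise for the split calculus on $M$, the following are equivalent:*

1. *$P_T(S\mid O)$ is derivable from the data.*
2. *$P_T(S\mid O)$ is determined by the data.*
3. *Algorithm Test succeeds.*

For unconditional effects, the criterion takes a simpler form.

**Theorem 2** *Let $T\subseteq M$. The effect $P_T(S)$ is derivable in Pearl's calculus on $M$ if and only if it is identifiable from the same experiments in $G^M$. It is derivable in the split calculus on $M$ if and only if it is identifiable from them in $G^M_0$.*

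*Proof:* When $O=\emptyset$, we have $S^+=D$, so every c-component is relevant. No shortcut bypasses a node of $T$, so $D$ and its c-components are the same in $G$ and $G^*$.

An effect is identifiable from positive data exactly when Identify obtains each c-component $B$ of $D$ from some available set $N\setminus H\supseteq B$. This is proved in [Huang and Valtorta, 2006b] for observational data, and in [Lee et al., 2019, Kivva et al., 2022] in general. On $G^*$, this condition is Test. □

For conditional effects, relevance must be computed in $G$ and not in $G^*$. For example, take $X\to Z\to O\to Y$ with $X\leftrightarrow Z$ and $M=\{X\}$. Rule 3 gives $P_x(y\mid o)=P(y\mid o)$, but the shortcut $Z\to Y$ would make the unidentifiable component $\{Z\}$ relevant.

Equation (9) also strengthens the negative result for Pearl's calculus. Each post-intervention distribution of $P^*$, taken separately, comes from a network on $G$. Adding Verma constraints or inequality constraints for the individual post-intervention distributions would therefore make no further query derivable.

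## 6 Which Variables Must Be Manipulable

We first consider observational data when only the treatment can be manipulated.

**Corollary 1** *Let $M=T=\{X\}$, $O=\emptyset$ and $\mathcal A=\{\emptyset\}$. For each c-component $B$ of $G[D]$, let $C_B$ be the c-component of $G[An(B)]$ containing $B$. Then $P_X(S)$ is derivable*

- *in Pearl's calculus if and only if no $C_B$ contains $X$;*
- *in the split calculus if and only if no $C_B$ contains both $X$ and a child of $X$.*

*Proof:* Every member of $\mathcal F_B$ lies in $C_B$. By Lemma 2, a member other than $B$ contains $X$. In the split case it also contains a child of $X$ in $G$. This proves sufficiency.

Conversely, suppose $X\in C_B$. A node of $C_B\setminus B$ other than $X$ has a directed path to $B$. Stopping this path when it first reaches $B\cup\{X\}$ gives an edge of $G^M_0[C_B]$. The node $X$ has a shortcut to $B$ in $G^M$. It has an outgoing edge in $G^M_0[C_B]$ if $C_B$ contains one of its children. In the respective cases, $C_B$ is a member of $\mathcal F_B$ other than $B$, and Test fails. □

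Two familiar graphs separate the calculi from each other and from unrestricted identification.

In the front-door graph, $X\to Z\to Y$ with $X\leftrightarrow Y$, Pearl's calculus must intervene on $Z$. The split calculus need not.

In the napkin graph, $W\to R\to X\to Y$ with $X\leftrightarrow W\leftrightarrow Y$, neither calculus derives the identifiable effect $P_X(Y)$ when $M=\{X\}$. For $M\ni X$, Theorem 2 shows that Pearl's calculus succeeds exactly when $R\in M$. The split calculus succeeds exactly when $R\in M$ or $W\in M$.

In general there is no unique minimal choice of $M$, and a smallest one is hard to find. Hitting sets play a similar role in choosing which experiments to perform [Akbari et al., 2022]. In the next result no experiment is performed.

**Corollary 2** *For either calculus, it is NP-complete to decide whether $P_X(Y)$ is derivable from observational data for some $M\ni X$ with $|M|\le k$.*

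*Proof:* Theorem 1 gives membership in NP. For hardness, take a hitting set instance with nonempty sets $K_1,\dots,K_r$. Create $X\to Y$, an edge $R_i\to X$ for each element $i$, and an edge $W_{ji}\to R_i$ for each $i\in K_j$. For each $j$, add a bidirected path from $X$ to $Y$ whose interior nodes are the $W_{ji}$.

Here $D=\{Y\}$. A member of $\mathcal F_{\{Y\}}$ other than $\{Y\}$ contains $X$, and hence one whole bidirected path. It contains no $R_i$, so each $W_{ji}$ on that path needs the shortcut $W_{ji}\to X$. Conversely, the nodes of a path with all these shortcuts form such a member.

Pearl's calculus therefore succeeds exactly when $\{i:R_i\in M\}$ hits every $K_j$. In the split calculus a shortcut is also absent when $W_{ji}\in M$, but replacing $W_{ji}$ by $R_i$ in $M$ preserves success. In both cases, the least size of $M$ is one more than the least size of a hitting set. □

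Finally, Lemma 4 of [Huang and Valtorta, 2006a] does not survive the restriction to $M$.

**Proposition 1** *Some effect is derivable from observational data by Rules 1–3 on $M$, but not by Rules 2 and 3 on $M$.*

*Proof:* Take $W\to R\to L\to X\to Y$ with $R\leftrightarrow L$ and $X\leftrightarrow W\leftrightarrow Y$, and let $M=\{R,X\}$. The only new edge of $G^M$ is $R\to X$. Reduce passes through $\{W,X,Y\}$, $\{X,Y\}$ and $\{Y\}$, so $P_X(Y)$ is derivable.

Let all variables take values $\pm1$. For $0\le\delta<1$, define the distributions of the non-intervened variables by

$$\begin{aligned}P&\propto1+wlxy/2,& P_r&\propto(1+\delta wl)(1+wlxy/2),\\ P_x&\propto1+\delta xy/2,& P_{r,x}&\propto(1+\delta wl)(1+\delta xy/2).\end{aligned}$$

The effect depends on $\delta$ and $P$ does not. It remains to check Rules 2 and 3. Take an instance, with $H,Z,A$ as in Lemma 1.

If $Z$ misses $A$, we are in one of the following cases. In each, the two distributions have the same margin on $A$.

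| $H$ | $Z$ | $A$ is contained in |
|---|---|---|
| $\emptyset$ | $\{R\}$ or $\{R,X\}$ | $\{W\}$ |
| $\emptyset$ | $\{X\}$ | $\{W,R,L\}$ |
| $\{R\}$ | $\{X\}$ | $\{W,L\}$ |
| $\{X\}$ | $\{R\}$ | $\{W,Y\}$ |

If $Z$ meets $A$, Lemma 1 leaves only these possibilities.

- $H=\emptyset$, $Z=\{X\}$, and the outcome is $R$. It is an independent fair sign in both distributions.
- $H=\emptyset$, $Z=\{R\}$, the outcome lies in $\{X,Y\}$, and both $W$ and $L$ are conditioned on. The conditional law of $(X,Y)$ is the same in both distributions.
- $H=\{R\}$, $Z=\{X\}$, $W\notin A$, the outcome is $Y$, and the rule is Rule 2. Both sides equal $(1+\delta xy/2)/2$.
- $H=\{X\}$, $Z=\{R\}$, and the outcome is $Y$. Both sides again equal $(1+\delta xy/2)/2$. □

## 7 Conclusion

When interventions are confined to $M$, Pearl's calculus derives exactly the effects that remain identifiable after every non-manipulable mediator is bypassed by direct edges. Reasoning with natural values removes the need for the bypasses that start at manipulable variables. In both cases the limit comes from the assumptions that the rules express, since the counterexamples are themselves causal models.

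We have assumed that each available experiment records all non-intervened variables, and that the query mentions no natural value of a treatment. The corresponding criteria without these assumptions are left open.

## References

[Akbari et al., 2022] Akbari, S., Etesami, J., and Kiyavash, N. Experimental design for causal effect identification. arXiv:2205.02232.

[Dawid, 2021] Dawid, A. P. Decision-theoretic foundations for statistical causality. *Journal of Causal Inference*, 9:39–77.

[Didelez, 2018] Didelez, V. Causal concepts and graphical models. In *Handbook of Graphical Models*. CRC Press.

[Holland, 1986] Holland, P. W. Statistics and causal inference. *Journal of the American Statistical Association*, 81:945–960.

[Huang and Valtorta, 2006a] Huang, Y. and Valtorta, M. Pearl's calculus of intervention is complete. In *Proceedings of UAI-06*, pages 217–224. arXiv:1206.6831.

[Huang and Valtorta, 2006b] Huang, Y. and Valtorta, M. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *Proceedings of AAAI-06*, pages 1149–1154.

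[Kivva et al., 2022] Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. In *Proceedings of UAI-22*, pages 1022–1030.

[Kivva et al., 2023] Kivva, Y., Etesami, J., and Kiyavash, N. On identifiability of conditional causal effects. In *Proceedings of UAI-23*, pages 1078–1086.

[Kivva et al., 2026] Kivva, Y., Novik, A., and Kiyavash, N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

[Lee and Bareinboim, 2019] Lee, S. and Bareinboim, E. Structural causal bandits with non-manipulable variables. In *Proceedings of AAAI-19*.

[Lee et al., 2019] Lee, S., Correa, J. D., and Bareinboim, E. General identifiability with arbitrary surrogate experiments. In *Proceedings of UAI-19*, pages 389–398.

[Malinsky et al., 2019] Malinsky, D., Shpitser, I., and Richardson, T. S. A potential outcomes calculus for identifying conditional path-specific effects. In *Proceedings of AISTATS-19*.

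[Meek, 1995] Meek, C. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI-95*, pages 411–418.

[Pearl, 1995] Pearl, J. Causal diagrams for empirical research. *Biometrika*, 82:669–710.

[Pearl, 2019] Pearl, J. On the interpretation of do(x). *Journal of Causal Inference*, 7(1):20192002.

[Richardson, 2003] Richardson, T. S. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157.

[Richardson and Robins, 2013] Richardson, T. S. and Robins, J. M. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

[Richardson and Robins, 2023] Richardson, T. S. and Robins, J. M. Potential outcome and decision theoretic foundations for statistical causality. *Journal of Causal Inference*, 11(1).

[Shpitser and Pearl, 2006a] Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI-06*, pages 1219–1226.

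[Shpitser and Pearl, 2006b] Shpitser, I. and Pearl, J. Identification of conditional interventional distributions. In *Proceedings of UAI-06*. arXiv:1206.6876.

[Tian, 2004] Tian, J. Identifying conditional causal effects. In *Proceedings of UAI-04*, pages 561–568.

[Tian and Pearl, 2002] Tian, J. and Pearl, J. On the testable implications of causal models with hidden variables. In *Proceedings of UAI-02*, pages 519–527.

[Verma, 1993] Verma, T. Graphical aspects of causal models. Technical Report R-191, University of California, Los Angeles.
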